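# Gauge and perspective duality by separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravkin, Burke, Drusvyatskiy, Friedlander, and MacPhee proved that, under a constraint qualification, the solutions of the Lagrange dual of a gauge dual are rescaled solutions of the original problem. We prove this by separating a line segment from a closed convex set. The argument uses no strong duality, relative interiors, or subdifferentials. It also removes the constraint qualification: the conclusion holds whenever the primal optimal value is positive and finite, even if there is a duality gap. A second separation gives the gauge and perspective duality theorems. The sensitivity formulas then follow from the definition of a subgradient.

## 1. Introduction

Gauge duality pairs two minimization problems whose optimal values are, under suitable conditions, reciprocal. Let $\kappa$ and $\rho$ be closed gauges on $\mathbb R^n$ and $\mathbb R^m$, let $A\colon\mathbb R^n\to\mathbb R^m$ be linear, and let $0\le\sigma<\rho(b)$. The two problems are

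$$\underset{x}{\text{minimize}}\quad \kappa(x)\quad\text{subject to}\quad \rho(b-Ax)\le\sigma, \tag{$\mathrm G_p$}$$

$$\underset{y}{\text{minimize}}\quad \kappa^\circ(A^Ty)\quad\text{subject to}\quad \langle b,y\rangle-\sigma\rho^\circ(y)\ge1. \tag{$\mathrm G_d$}$$

When $\sigma=0$, the term $\sigma\rho^\circ$ stands for the indicator of $\operatorname{cl}\operatorname{dom}\rho^\circ$. The problem $(\mathrm G_d)$ has a Lagrange dual of its own,

$$\underset{z}{\text{maximize}}\quad -h^\star(z),\qquad h(w):=\inf_y\{\kappa^\circ(A^Ty+w)\mid \langle b,y\rangle-\sigma\rho^\circ(y)\ge1\}, \tag{$\mathrm L_p$}$$

where $h^\star$ is the convex conjugate of $h$. Write $\nu_p$, $\nu_d$, and $\nu_L$ for the three optimal values.

Our subject is the main result of Aravkin, Burke, Drusvyatskiy, Friedlander, and MacPhee on these problems [1, Theorem 3.9]. It states that if $(\mathrm G_p)$ is feasible and $(\mathrm G_d)$ is relatively strictly feasible, then

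$$z^*\text{ solves }(\mathrm L_p)\quad\Longleftrightarrow\quad z^*/\nu_L\text{ solves }(\mathrm G_p). \tag{1.1}$$

A Lagrangian primal-dual method applied to $(\mathrm G_d)$ therefore solves $(\mathrm G_p)$ as well.

The proof in [1], the only one we know of, comes at the end of a long development. It needs the general perturbation theorem of convex duality, the conjugate of a particular perturbation function, and the relative interiors of the domains of two value functions. These yield strong duality and a sensitivity theorem, which are then combined with a formula for the subdifferential of a perspective function. Yamanaka and Yamashita [8] prove a related recovery result for a different, additive dual, assuming that the gauges vanish only at the origin.

Strong duality itself is older. Freund [4] obtained it by separation, working with ray-like constraint sets. Friedlander, Macêdo, and Pong [5] removed the ray-like assumption by means of Fenchel duality, and derived $(\mathrm G_d)$ through a calculus of antipolar sets.

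### 1.1. Approach

We compute $(\mathrm L_p)$ explicitly and find that it is $(\mathrm G_p)$ after the change of variables $z=x/\kappa(x)$. Thus (1.1) compares two forms of one problem, and no duality theorem is needed to connect them. The proof is in sections 3.1 and 3.2.

The ingredients are classical. Lemma 3.1 is a form of the bi-antipolar theorem of McLinden [6, p. 176]; see also [5, Proposition 2.9]. We include its short proof. The function $\ell$ in that lemma is a concave gauge of the kind studied by Barbara and Crouzeix [2]. The change of variables is that of Charnes and Cooper [3], and it is used in [1, section 3.2] to build a convex perturbation. Our contribution is to identify the rescaled problem with $(\mathrm L_p)$ directly.

We also reprove the other principal theorems of [1]: gauge duality in section 3.3, sensitivity and optimality conditions in section 3.4, and perspective duality in section 4. None of them is used in proving (1.1), and no result of [1] is assumed anywhere. Section 5 gives an example of recovery in the presence of a duality gap.

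## 2. Notation and assumptions

Our notation is that of Rockafellar [7], with $1/0=+\infty$ and $1/(+\infty)=0$.

### 2.1. Separation

Let $C$ and $D$ be disjoint nonempty convex sets in a Euclidean space. We use the two standard separation theorems [7, Corollary 11.4.2 and Theorem 11.3].

- **(S1)** If $C$ is compact and $D$ is closed, then $\max_{c\in C}\langle c,y\rangle<\inf_{d\in D}\langle d,y\rangle$ for some $y$.
- **(S2)** In all cases there are $y$ and $\beta$ such that $\langle c,y\rangle\le\beta\le\langle d,y\rangle$ for all $c\in C$ and $d\in D$, and $\langle\cdot,y\rangle$ is not constant on $C\cup D$.

### 2.2. Gauge functions

A *gauge* is a positively homogeneous convex function $\kappa$ with values in $[0,+\infty]$ and $\kappa(0)=0$. Its *polar* is the closed gauge $\kappa^\circ(s):=\sup\{\langle x,s\rangle\mid\kappa(x)\le1\}$. It satisfies

$$\langle x,s\rangle\le\kappa(x)\,\kappa^\circ(s)\qquad\forall x\in\operatorname{dom}\kappa,\ \forall s\in\operatorname{dom}\kappa^\circ, \tag{2.1}$$

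and $\kappa^{\circ\circ}=\kappa$ when $\kappa$ is closed [7, section 15]. For closed $\kappa$ we also have

$$\inf_s\{\kappa^\circ(s)-\langle z,s\rangle\}=\begin{cases}0&\text{if }\kappa(z)\le1,\\-\infty&\text{otherwise.}\end{cases} \tag{2.2}$$

In the first case the expression in braces is nonnegative and vanishes at $s=0$. In the second, (S1) applied to $\{z\}$ and $\{\kappa\le1\}$ gives an $s$ at which it is negative, and this $s$ can be scaled.

### 2.3. The feasible regions

Put

$$\phi(y):=\langle b,y\rangle-\sigma\rho^\circ(y),\qquad \mathcal F_p:=\{u\mid\rho(b-u)\le\sigma\},\qquad \mathcal F_d:=\{y\mid\phi(y)\ge1\}.$$

The set $\mathcal F_p$ is closed and convex, contains $b$, and does not contain the origin. The function $\sigma\rho^\circ$ is the support function of $\{\rho\le\sigma\}$. This follows from homogeneity when $\sigma>0$, and Appendix A checks the case $\sigma=0$. Hence

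$$\phi(y)=\inf_{u\in\mathcal F_p}\langle u,y\rangle. \tag{2.3}$$

A point $x$ is *primal feasible* if $x\in\operatorname{dom}\kappa$ and $Ax\in\mathcal F_p$. A point $y$ is *dual feasible* if $y\in\mathcal F_d$ and $A^Ty\in\operatorname{dom}\kappa^\circ$. As in [1], a problem is *relatively strictly feasible* if some point satisfies its two inclusions with both sets replaced by their relative interiors. It is *strictly feasible* if the same holds with interiors.

For feasible $x$ and $y$, (2.3) and (2.1) give

$$1\le\phi(y)\le\langle Ax,y\rangle\le\kappa(x)\,\kappa^\circ(A^Ty). \tag{2.4}$$

In particular, if both problems are feasible, then $\nu_p$ and $\nu_d$ are positive and finite, and $\nu_p\nu_d\ge1$.

## 3. Separation analysis for gauge duality

### 3.1. Rescaling into the feasible region

Exchanging the two feasible regions in (2.3) defines the positively homogeneous function

$$\ell(u):=\inf_{y\in\mathcal F_d}\langle u,y\rangle .$$

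When it is positive, $\ell(u)$ is a factor that scales $u$ into $\mathcal F_p$.

**Lemma 3.1 (Rescaling).** *The function $\ell$ never takes the value $+\infty$. Moreover:*

*(a) if $u\in\mathcal F_p$, then $\ell(u)\ge1$;*

*(b) if $\ell(u)>0$, then $u/\ell(u)\in\mathcal F_p$.*

*Proof.* Part (a) is immediate from (2.3).

Suppose that a segment $[0,u]$ misses $\mathcal F_p$. By (S1), there is a $y$ with $\max\{0,\langle u,y\rangle\}<\phi(y)$. Scale it so that $\phi(y)=1$. Then $y\in\mathcal F_d$ and $\ell(u)\le\langle u,y\rangle<1$. The case $u=0$ shows that $\mathcal F_d$ is nonempty, so $\ell<+\infty$ everywhere.

In part (b) we may assume by homogeneity that $\ell(u)=1$. By the preceding paragraph, $\theta u\in\mathcal F_p$ for some $\theta\in(0,1]$. Part (a) gives $\theta=\ell(\theta u)\ge1$, and so $u\in\mathcal F_p$. ∎

### 3.2. The Lagrange dual of the gauge dual

Substitute $s=A^Ty+w$ in $-h^\star(z)=\inf_w\{h(w)-\langle z,w\rangle\}$. The variables separate:

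$$-h^\star(z)=\inf_s\{\kappa^\circ(s)-\langle z,s\rangle\}+\inf_{y\in\mathcal F_d}\langle Az,y\rangle .$$

By (2.2), the problem $(\mathrm L_p)$ is therefore

$$\underset{z}{\text{maximize}}\quad\ell(Az)\quad\text{subject to}\quad\kappa(z)\le1. \tag{3.1}$$

**Theorem 3.2 (Primal recovery).** *Suppose that $0<\nu_p<+\infty$, as is the case whenever $(\mathrm G_p)$ and $(\mathrm G_d)$ are both feasible. Then $\nu_L=1/\nu_p$, and $z^*$ solves $(\mathrm L_p)$ if and only if $z^*/\nu_L$ solves $(\mathrm G_p)$.*

*Proof.* The two parts of Lemma 3.1 give the following.

(i) If $x$ is primal feasible, then $z=x/\kappa(x)$ satisfies $\kappa(z)=1$ and $\ell(Az)\ge1/\kappa(x)$.

(ii) If $\kappa(z)\le1$ and $\ell(Az)>0$, then $x=z/\ell(Az)$ is primal feasible and $\kappa(x)\le1/\ell(Az)$.

From (i) we get $\nu_L\ge1/\nu_p$, and from (ii) we get $\nu_L\le1/\nu_p$. If $z^*$ solves (3.1), then by (ii) the point $z^*/\nu_L$ is primal feasible with value at most $1/\nu_L=\nu_p$. Conversely, if $x=z^*/\nu_L$ solves $(\mathrm G_p)$, then $z^*=x/\kappa(x)$. By (i), this point is feasible for (3.1) with value at least $1/\nu_p=\nu_L$. ∎

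This proves [1, Theorem 3.9] without its relative strict feasibility hypothesis.

The remaining hypothesis is exactly what is needed to divide by $\nu_L$. If $\nu_p=+\infty$, then (ii) and the choice $z=0$ give $\nu_L=0$. If $\nu_p=0$, then the points $z=x/\varepsilon$, with $x$ feasible and $\kappa(x)\le\varepsilon$, give $\nu_L=+\infty$.

### 3.3. Proof of gauge duality

A constraint qualification enters only when $\nu_p$ is compared with $\nu_d$. Like Freund [4], we argue by separation. We separate in the target space of the linear map, so the normal vector is already the dual variable and no antipolar calculus is required.

**Lemma 3.3 (Separation from a level set).** *Let $\gamma$ be a gauge, $B$ a linear map, and $S$ a convex set. Suppose that $B\bar x\in\operatorname{ri}S$ for some $\bar x\in\operatorname{ri}\operatorname{dom}\gamma$, and that $\nu:=\inf\{\gamma(x)\mid Bx\in S\}$ is positive. Then there is a $y$ such that*

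$$\langle s,y\rangle\ge1\quad\forall s\in S\qquad\text{and}\qquad\gamma^\circ(B^Ty)\le1/\nu .$$

*Proof.* The convex set $C:=\{Bx\mid\gamma(x)<\nu\}$ contains the origin and misses $S$. Take $y$ and $\beta$ from (S2), with $D=S$. Then $\beta\ge0$.

Suppose that $\beta=0$. By homogeneity, $\langle Bx,y\rangle\le0$ on all of $\operatorname{dom}\gamma$. Since $\langle s,y\rangle\ge0$ on $S$, we get $\langle B\bar x,y\rangle=0$. A linear function that attains an extremum over a convex set at a relative interior point is constant on that set. Thus $\langle B\,\cdot,y\rangle$ vanishes on $\operatorname{dom}\gamma$ and $\langle\cdot,y\rangle$ vanishes on $S$, contrary to (S2).

We may therefore scale so that $\beta=1$, which gives the first claim. If $\gamma(x)\le1$ and $0<\tau<\nu$, then $\tau Bx\in C$, and so $\langle x,B^Ty\rangle\le1/\tau$. Letting $\tau\uparrow\nu$ gives the second. ∎

The next result is [1, Theorem 3.4], which goes back to [5, section 5].

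**Theorem 3.4 (Gauge duality).**

*(a) (Basic inequalities) We have $1/\nu_p\le\nu_d$ and $1/\nu_d\le\nu_p$. In particular, if one problem has value zero, the other is infeasible.*

*(b) (Weak duality) Feasible points $x$ and $y$ satisfy $1\le\nu_p\nu_d\le\kappa(x)\,\kappa^\circ(A^Ty)$.*

*(c) (Strong duality) If one problem is relatively strictly feasible and the other is feasible, then $\nu_p\nu_d=1$ and the latter problem has a solution.*

*Proof.* Parts (a) and (b). If both problems are feasible, both parts follow from (2.4). Otherwise one of the values is $+\infty$, and (a) is trivial.

Part (c). Both values are positive and finite. If the primal is relatively strictly feasible, apply Lemma 3.3 to $(\gamma,B,S)=(\kappa,A,\mathcal F_p)$. It gives $y\in\mathcal F_d$ with

$$\nu_d\le\kappa^\circ(A^Ty)\le1/\nu_p\le\nu_d .$$

If the dual is relatively strictly feasible, apply the lemma to $(\kappa^\circ,I,A^T\mathcal F_d)$. This is permitted because $\operatorname{ri}(A^T\mathcal F_d)=A^T\operatorname{ri}\mathcal F_d$ [7, Theorem 6.6]. We obtain $z$ with $\ell(Az)\ge1$ and $\kappa(z)=\kappa^{\circ\circ}(z)\le1/\nu_d$. By Lemma 3.1(b), the point $x=z/\ell(Az)$ is primal feasible, and

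$$\nu_p\le\kappa(x)\le1/\nu_d\le\nu_p .$$

In each case equality holds throughout. ∎

### 3.4. Sensitivity and optimality conditions

The value functions studied in [1] are

$$p(u):=\inf_{w,\ \lambda\ge0}\{-\lambda\mid\kappa(w)\le1,\ \rho(\lambda b-Aw+u)\le\sigma\lambda\},$$

$$v_d(t,\theta):=\inf_y\{\kappa^\circ(A^Ty+t)\mid\phi(y)\ge1+\theta\}.$$

Requiring $\lambda>0$ in the definition of $p$ gives the function written $-1/v_p$ in [1], with the value $+\infty$ where the constraints cannot be met. The proof below covers both versions. Let $X^*$ and $Y^*$ be the solution sets of $(\mathrm G_p)$ and $(\mathrm G_d)$.

**Theorem 3.5 (Sensitivity).** *Suppose that both problems are feasible and $\nu_p\nu_d=1$.*

*(a) We have $\partial p(0)=Y^*$. If the primal is strictly feasible, then $Y^*$ is bounded.*

*(b) We have $\partial v_d(0,0)=\{\nu_d\,(x,1)\mid x\in X^*\}$. If the dual is strictly feasible, then $X^*$ is bounded.*

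*Proof.* Part (a). The substitution $x=w/\lambda$ shows that $p(0)=-1/\nu_p=-\nu_d$. Replace $u$ by the variable $r=\lambda b-Aw+u$. Then $y\in\partial p(0)$ means that

$$\langle w,A^Ty\rangle+\big[\lambda+\langle r-\lambda b,y\rangle\big]\le\nu_d$$

whenever $\kappa(w)\le1$ and $(r,\lambda)$ lies in the cone $\{\lambda\ge0,\ \rho(r)\le\sigma\lambda\}$.

The supremum of the first term is $\kappa^\circ(A^Ty)$, and that of the bracket is $0$ or $+\infty$. Points with $\lambda>0$ are dense in the cone, so it suffices to test the sign of the bracket at $\lambda=1$. By (2.3), its supremum is $0$ exactly when $y\in\mathcal F_d$. Hence

$$\partial p(0)=\{y\in\mathcal F_d\mid\kappa^\circ(A^Ty)\le\nu_d\}=Y^*.$$

If $\bar x$ is strictly feasible, then $\mathcal F_p$ contains a closed ball of radius $\varepsilon>0$ about $A\bar x$. Every $y\in Y^*$ then satisfies $1+\varepsilon\|y\|_2\le\langle A\bar x,y\rangle\le\kappa(\bar x)\,\nu_d$.

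Part (b). Put $s=A^Ty+t$ and $\tau=1+\theta$. Then $(w,\lambda)\in\partial v_d(0,0)$ means that

$$\big[\kappa^\circ(s)-\langle w,s\rangle\big]+\big[\langle Aw,y\rangle-\lambda\tau\big]\ge\nu_d-\lambda$$

for all $s$ and all $(y,\tau)$ with $\tau\le\phi(y)$. By homogeneity, each bracket has infimum $0$ or $-\infty$. In view of (2.2), the condition is equivalent to

$$\lambda\ge\nu_d,\qquad\kappa(w)\le1,\qquad\langle Aw/\lambda,y\rangle\ge\phi(y)\quad\forall y .$$

By (2.3) and (S1), the last of these says that $Aw/\lambda\in\mathcal F_p$. Together they imply $\nu_p\le\kappa(w/\lambda)\le1/\lambda\le\nu_p$, so $\lambda=\nu_d$ and $w/\lambda\in X^*$. Conversely, $\nu_d\,(x,1)$ satisfies all three conditions when $x\in X^*$.

If $\bar y$ is strictly feasible, choose $\varepsilon>0$ so that $A^T\bar y\pm\varepsilon e_i\in\operatorname{dom}\kappa^\circ$ for each coordinate vector $e_i$. Every $x\in X^*$ then satisfies

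$$1\pm\varepsilon x_i\le\langle x,A^T\bar y\pm\varepsilon e_i\rangle\le\nu_p\,\kappa^\circ(A^T\bar y\pm\varepsilon e_i),$$

which bounds its coordinates. ∎

Under the hypotheses of [1, Theorem 3.5], Theorem 3.4(c) shows that $\nu_p\nu_d=1$ and that the relevant solution set is nonempty. That theorem therefore follows.

The optimality conditions of [1, Theorem 3.6] can be read from (2.4). When $\nu_p\nu_d=1$, a feasible pair is optimal exactly when all three inequalities there are tight, that is, when

$$\phi(y)=1,\qquad\langle b-Ax,y\rangle=\sigma\rho^\circ(y),\qquad\langle x,A^Ty\rangle=\kappa(x)\,\kappa^\circ(A^Ty).$$

The fourth condition listed in [1] is that $\rho(b-Ax)=\sigma$ or $\rho^\circ(y)=0$. It is automatic when $\sigma=0$. When $\sigma>0$, it follows from the middle equality and (2.1).

## 4. Perspective duality

Let $f$ and $g$ be nonnegative closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$, and let $\sigma>\inf g$. The *perspective* $f^\pi$ is the closure of the function that equals $\lambda f(x/\lambda)$ for $\lambda>0$ and $+\infty$ elsewhere. It is a closed gauge, and $f^\pi(x,1)=f(x)$ [7, p. 67]. With $f^\sharp:=(f^\pi)^\circ$, the perspective pair of [1] is

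$$\underset{x}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad g(b-Ax)\le\sigma, \tag{$\mathrm N_p$}$$

$$\underset{y,\alpha,\mu}{\text{minimize}}\quad f^\sharp(A^Ty,\alpha)\quad\text{subject to}\quad\langle b,y\rangle+\alpha+\mu-\sigma g^\sharp(y,\mu)\ge1. \tag{$\mathrm N_d$}$$

Feasible points are again required to have finite objective value. The problem $(\mathrm N_p)$ is relatively strictly feasible if $b-A\bar x\in\operatorname{ri}\{g\le\sigma\}$ for some $\bar x\in\operatorname{ri}\operatorname{dom}f$. The problem $(\mathrm N_d)$ is relatively strictly feasible if $(A^Ty,\alpha)\in\operatorname{ri}\operatorname{dom}f^\sharp$ at some relative interior point of its constraint set.

Parts (a)–(c) below are [1, Theorem 4.7]. The lifting in the proof is taken from [1, section 4.2], and we apply it directly to the feasible region.

**Theorem 4.1 (Perspective duality).** *Let $\nu_p$ and $\nu_d$ now denote the optimal values of $(\mathrm N_p)$ and $(\mathrm N_d)$.*

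*(a) (Basic inequalities) We have $1/\nu_p\le\nu_d$ and $1/\nu_d\le\nu_p$.*

*(b) (Weak duality) Feasible points satisfy $1\le\nu_p\nu_d\le f(x)\,f^\sharp(A^Ty,\alpha)$.*

*(c) (Strong duality) If one problem is relatively strictly feasible and the other is feasible, then $\nu_p\nu_d=1$ and the latter problem has a solution.*

*(d) (Recovery) Form the Lagrange dual of $(\mathrm N_d)$ by perturbing the argument of $f^\sharp$. If $0<\nu_p<+\infty$, its solutions are exactly the points $(x,1)/\nu_p$ with $x$ optimal for $(\mathrm N_p)$.*

*Proof.* Sections 3.1–3.3 use only two facts about the feasible regions. The set $\mathcal F_p$ is nonempty, closed, and convex and misses the origin, and $\mathcal F_d=\{\phi\ge1\}$ with $\phi$ given by (2.3). Their results therefore apply to

$$\kappa=f^\pi,\qquad\hat A(x,\lambda)=(Ax,\lambda,0),\qquad\hat{\mathcal F}_p=\{(b-u,\,1,\,1-\tau)\mid g^\pi(u,\tau)\le\sigma\}.$$

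The inclusion $\hat A(x,\lambda)\in\hat{\mathcal F}_p$ says that $\lambda=1$ and $g(b-Ax)\le\sigma$, so the primal problem is $(\mathrm N_p)$. Since $\sigma>0$, formula (2.3) gives

$$\hat\phi(y,\alpha,\mu)=\langle b,y\rangle+\alpha+\mu-\sigma g^\sharp(y,\mu).$$

Also $\hat A^T(y,\alpha,\mu)=(A^Ty,\alpha)$. The dual problem is thus $(\mathrm N_d)$, with the same meaning of relative strict feasibility.

It remains to check that a relatively strictly feasible point $\bar x$ of $(\mathrm N_p)$ lifts to a relatively strictly feasible point $(\bar x,1)$. We use two standard facts about a closed proper convex function $k$.

- If $v\in\operatorname{ri}\operatorname{dom}k$, then $(v,1)\in\operatorname{ri}\operatorname{dom}k^\pi$. This is because $\operatorname{dom}k^\pi$ has the same closure as the cone generated by $\operatorname{dom}k\times\{1\}$ [7, Corollaries 6.3.1 and 6.8.1].
- If $\sigma>\inf k$, then $\operatorname{ri}\{k\le\sigma\}=\{v\in\operatorname{ri}\operatorname{dom}k\mid k(v)<\sigma\}$ [7, Theorem 7.6].

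The first fact gives $(\bar x,1)\in\operatorname{ri}\operatorname{dom}f^\pi$. By the second, $\bar u=b-A\bar x$ lies in $\operatorname{ri}\operatorname{dom}g$ and $g(\bar u)<\sigma$. Applying the first fact to $g$ and the second to $g^\pi$ gives $(\bar u,1)\in\operatorname{ri}\{g^\pi\le\sigma\}$. The injective affine map that defines $\hat{\mathcal F}_p$ sends this point to $\hat A(\bar x,1)$, which therefore lies in $\operatorname{ri}\hat{\mathcal F}_p$.

Theorem 3.4 now gives (a)–(c), and Theorem 3.2 gives (d). ∎

## 5. Example: recovery with a duality gap

Theorem 3.2 applies to problems for which strong duality fails. Let $\mathcal K$ be the closed convex cone $\{x\in\mathbb R^4\mid x_1^2\le x_2x_3,\ x_2\ge0,\ x_3\ge0\}$, with indicator $\delta_{\mathcal K}$. Take

$$\kappa(x)=|x_1|+2|x_4|+\delta_{\mathcal K}(x),\qquad Ax=(x_2,\ x_1+x_4),\qquad b=(0,1),\qquad\rho=\|\cdot\|_2,\qquad\sigma=0.$$

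The primal feasible points are $(0,0,t,1)$ with $t\ge0$. All are optimal, and $\nu_p=2$.

The dual constraint is $y_2\ge1$. The points $(1,\varepsilon,1/\varepsilon,0)$ have gauge one, so $\kappa^\circ(A^Ty)\ge y_2+\varepsilon y_1$ for every $\varepsilon>0$. Hence $\nu_d\ge1$. The point $y=(0,1)$ attains this bound because $x_1+x_4\le\kappa(x)$. Thus $\nu_p\nu_d=2$.

Here $\ell(u)=u_2$ if $u_1=0$ and $u_2\ge0$, and $\ell(u)=-\infty$ otherwise. Problem (3.1) has value $\nu_L=1/2$, and its solutions are $(0,0,t,1/2)$ with $t\ge0$. Dividing by $\nu_L$ returns exactly the primal solutions.

## 6. Discussion

The relation $\nu_L=\nu_d=1/\nu_p$ obtained in [1] consists of two statements of different kinds. The identity $\nu_L=1/\nu_p$, along with the correspondence between solutions, is a change of variables and needs no constraint qualification. The identity $\nu_L=\nu_d$ is strong duality, and section 5 shows that it can fail. The proof of (1.1) becomes short once the first statement is proved without the second.

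## Appendix A. Proof of (2.3) when $\sigma=0$

Because $\rho=\rho^{\circ\circ}$, we have $\rho(r)=0$ exactly when $\langle r,y\rangle\le0$ for all $y$ with $\rho^\circ(y)\le1$. By homogeneity, this is the same as requiring it for all $y\in\operatorname{dom}\rho^\circ$. Thus $\{\rho\le0\}$ is the polar of the convex cone $\operatorname{dom}\rho^\circ$.

The support function of a cone is the indicator of its polar, and the bipolar of a nonempty convex cone is its closure [7, section 14]. The support function of $\{\rho\le0\}$ is therefore the indicator of $\operatorname{cl}\operatorname{dom}\rho^\circ$, which is the meaning given to $\sigma\rho^\circ$ when $\sigma=0$. ∎
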